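# Entropy Projection with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kivinen and Warmuth showed that projecting a distribution in relative entropy onto the constraints given by a set of weak hypotheses is dual to minimizing the normalization factor used in boosting. We determine how much of this duality is lost when the dual problem may use only $k$ of the hypotheses. Suppose there are $m$ examples, each of weight at least $e^{-L}$, and the generalized weak learning rate is $\gamma$. We show that the duality gap is at most $3L\exp(-\gamma^2k/(100\ln m))$. The number of hypotheses is arbitrary, and the dual optimum need not be attained. Earlier bounds of this generality decrease only as $1/k$. We also show, with binary hypotheses and for $k$ up to a fixed power of $m$, that the bound is optimal apart from its two absolute constants.

## 1 Introduction

A boosting algorithm maintains a distribution over $m$ training examples and updates it according to the mistakes of weak hypotheses. Each hypothesis is described by a vector $\boldsymbol u_j\in[-1,1]^m$, whose $i$th component tells how well it does on example $i$. AdaBoost [FS97] and its relatives [SS99] start from a distribution $\boldsymbol p$ and produce distributions of the form

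$$d_i(\boldsymbol\alpha)=\frac{p_i\,e^{-(U\boldsymbol\alpha)_i}}{Z(\boldsymbol\alpha)},\qquad Z(\boldsymbol\alpha)=\sum_{i=1}^m p_i\,e^{-(U\boldsymbol\alpha)_i},\tag{1.1}$$

where $U\boldsymbol\alpha=\sum_{j=1}^N\alpha_j\boldsymbol u_j$. The parameters $\alpha_j$ are also the weights in the master hypothesis. The size of the master hypothesis is therefore the number $\|\boldsymbol\alpha\|_0$ of nonzero parameters.

Let $\Delta(\boldsymbol d,\boldsymbol p)=\sum_i d_i\ln(d_i/p_i)$ be the relative entropy, and let $C$ be the set of distributions orthogonal to all the vectors $\boldsymbol u_j$. Kivinen and Warmuth [KW99, Theorem 1] proved for one constraint, and noted for several, that

$$\min_{\boldsymbol d\in C}\Delta(\boldsymbol d,\boldsymbol p)=\max_{\boldsymbol\alpha}\,(-\ln Z(\boldsymbol\alpha)),\tag{1.2}$$

provided that some $\boldsymbol d(\boldsymbol\alpha)$ lies in $C$. This distribution is then the minimizer on the left, the *entropy projection* of $\boldsymbol p$. With a supremum in place of the maximum, (1.2) is known to hold whenever $C$ is nonempty [Csi75, DDL97], and it has been extended to other Bregman divergences [CSS02].

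None of these results limits the size of the master hypothesis. Linear algebra reduces it to $m-1$, but one would like far fewer hypotheses than examples. We therefore study the gap

$$G_k=\min_{\boldsymbol d\in C}\Delta(\boldsymbol d,\boldsymbol p)-\sup_{\|\boldsymbol\alpha\|_0\le k}(-\ln Z(\boldsymbol\alpha)).\tag{1.3}$$

We measure the strength of the hypotheses by a number $\gamma$ such that every distribution at variation distance $\delta$ from $C$ gives some hypothesis an edge of at least $\gamma\delta$. This is Telgarsky's generalization [Tel12] of the usual weak learning rate, and it is positive for every finite class. Our main result is that if all $p_i\ge e^{-L}$, then

$$0\le G_k\le 3L\exp\left(-\frac{\gamma^2k}{100\ln m}\right),\tag{1.4}$$

and that in the worst case only the constants 3 and 100 can be improved. Thus the number of hypotheses needed to attain (1.2) within a small $\varepsilon$ is

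$$\Theta\left(\frac{\ln m}{\gamma^2}\,\ln\frac L\varepsilon\right).\tag{1.5}$$

The lower bound holds when $L\ge2\ln m$ and the number of hypotheses is below a fixed power of $m$. Some restriction of the latter kind is unavoidable, since $G_{m-1}=0$.

Earlier bounds on the number of hypotheses come mainly from the analysis of greedy algorithms. For a smooth loss, any parameter vector of $\ell_1$ norm $B$ can be matched within $\varepsilon$ by $O(B^2/\varepsilon)$ hypotheses [Zha03, SSZ10]. Mukherjee, Rudin and Schapire [MRS13] and Telgarsky [Tel12] show that $O(1/\varepsilon)$ rounds of boosting suffice, with a constant that depends on the data. Telgarsky obtains $O(\ln(1/\varepsilon))$ in two special cases: when the data are separable, and when the optimum is attained. In the second case the constant also involves a modulus of strong convexity. The bound (1.4) has no such factor and allows the projection to lie on the boundary of the simplex. It concerns the size of the best master hypothesis, and we make no claim that AdaBoost finds this hypothesis.

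The closest earlier technique is that of Mirrokni, Paes Leme, Vladu and Wong [MPVW17]; see also [CP23]. Consider a polytope in the unit $\ell_q$ ball, $q\ge2$, that contains a ball of radius $\rho$ around a given point. They show that the point can be approximated within $\varepsilon$ by $O(q\rho^{-2}\ln(\rho/\varepsilon))$ vertices. We borrow their idea of repeatedly fitting a shrinking residual. Their result does not give (1.4), because the radius $\rho$ can be arbitrarily small even when $\gamma=1$. We avoid it by approximating from one side only on the examples that the constraints force to have weight zero.

Lower bounds of order $\gamma^{-2}\ln m$ are known for majority votes and for sparse strategies in games [Fre95, KY15]. Our lower bound shows that this price has to be paid again for every constant factor of accuracy.

Section 2 fixes the setting. Section 3 proves the upper bound, and Section 4 restates it in terms of projections. Section 5 gives the lower bound, using two constructions that we postpone to Appendix A. Appendix B extends the upper bound to other divergences.

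## 2 The constraints and the weak learner

We have examples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, for $i=1,\dots,m$ and $m\ge3$. The weak hypotheses $h_1,\dots,h_N$ take values in $[-1,1]$, and $u_{j,i}=y_ih_j(x_i)$. Let $P_m$ be the probability simplex, and let $\boldsymbol p\in P_m$ have positive components. We assume that

$$C=\{\,\boldsymbol d\in P_m\mid \boldsymbol d\cdot\boldsymbol u_j=0\text{ for }1\le j\le N\,\}$$

is nonempty, and write $\boldsymbol d_*$ for the minimizer of $\Delta(\cdot,\boldsymbol p)$ over $C$. Substituting (1.1) into the definition of $\Delta$ gives

$$\Delta(\boldsymbol d,\boldsymbol p)+\boldsymbol d\cdot U\boldsymbol\alpha=\Delta(\boldsymbol d,\boldsymbol d(\boldsymbol\alpha))-\ln Z(\boldsymbol\alpha)\tag{2.1}$$

for all $\boldsymbol d\in P_m$. In particular, the minimum of the left-hand side over $P_m$ is $-\ln Z(\boldsymbol\alpha)$.

Given a distribution $\boldsymbol d$, the weak learner returns a hypothesis that attains

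$$\operatorname{edge}(\boldsymbol d)=\max_j|\boldsymbol d\cdot\boldsymbol u_j|.$$

Let $\delta(\boldsymbol d,\boldsymbol d')=\frac12\|\boldsymbol d-\boldsymbol d'\|_1$, and let $\delta(\boldsymbol d,C)$ be its minimum over $\boldsymbol d'\in C$. We say that the hypotheses have *rate* $\gamma\in(0,1]$ if

$$\operatorname{edge}(\boldsymbol d)\ge\gamma\,\delta(\boldsymbol d,C)\qquad\text{for all }\boldsymbol d\in P_m.\tag{2.2}$$

By Hoffman's theorem [Hof52], the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Hence (2.2) always holds for some $\gamma>0$.

To see the connection with ordinary weak learning, take separable data and add an example 0 on which all hypotheses vanish. Then $C$ consists of the point mass on that example, and $\delta(\boldsymbol d,C)=1-d_0$. Condition (2.2) now says exactly that every distribution on the original examples admits an edge of $\gamma$.

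Following [MRS13, Tel12], we single out the *hard core*

$$H=\{\,i\mid d_i>0\text{ for some }\boldsymbol d\in C\,\}.$$

By averaging, there is a distribution $\boldsymbol d^\circ\in C$ that is positive on all of $H$. The assumption made in [KW99] implies that $H$ contains every example. We do not assume this.

## 3 Relative entropy minimization with few hypotheses

The following theorem sharpens both conclusions of Kivinen and Warmuth, the one about the optimal value and the one about the optimal distribution.

**Theorem 1** *Assume that the hypotheses have rate $\gamma$ and that $p_i\ge e^{-L}$ for all $i$. For an integer $k\ge0$, let*

$$\varepsilon=3L\exp\left(-\frac{\gamma^2k}{100\ln m}\right).$$

*Then there is a vector $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_0\le k$ such that*

$$-\ln Z(\boldsymbol\alpha)\ \le\ \min_{\boldsymbol d\in C}\Delta(\boldsymbol d,\boldsymbol p)\ \le\ -\ln Z(\boldsymbol\alpha)+\varepsilon.\tag{3.1}$$

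*Further,*

$$\Delta(\boldsymbol d_*,\boldsymbol d(\boldsymbol\alpha))\le\varepsilon.\tag{3.2}$$

Taking $\boldsymbol d=\boldsymbol d_*$ in (2.1) gives

$$\Delta(\boldsymbol d_*,\boldsymbol p)+\ln Z(\boldsymbol\alpha)=\Delta(\boldsymbol d_*,\boldsymbol d(\boldsymbol\alpha))\ge0,\tag{3.3}$$

so (3.1) and (3.2) are equivalent. Letting $k$ grow, we recover (1.2) with a supremum. By (3.3), any $\boldsymbol\alpha$ attaining the supremum has $\boldsymbol d(\boldsymbol\alpha)=\boldsymbol d_*$.

The main step of the proof does not involve entropy. It says that a master hypothesis can be pruned so that no margin decreases by more than a small amount.

**Lemma 2** *Assume that the hypotheses have rate $\gamma$. Let $0<\varepsilon\le s$ and $\|\boldsymbol\alpha^0\|_1\le s/\gamma$. Then there is a vector $\boldsymbol\alpha$ with*

$$\|\boldsymbol\alpha\|_0\le\frac{50\ln m}{\gamma^2}\ln\frac{4s}{\varepsilon},\qquad\|\boldsymbol\alpha\|_1\le\frac{8s}\gamma,$$

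*such that $(U\boldsymbol\alpha)_i\ge(U\boldsymbol\alpha^0)_i-\varepsilon/2$ for all $i$.*

We first derive the theorem from the lemma. For this we need a nearly optimal $\boldsymbol\alpha^0$ of moderate norm. Straszak and Vishnoi [SV19] and Bürgisser et al. [BLNW20] give norm bounds of this type in terms of the facets of a polytope. We obtain one in terms of $\gamma$ from a Fannes-type continuity inequality [Fan73] and the duality between $\ell_1$ regularization and relaxed constraints [DPS07].

**Proof of Theorem 1** Note that $L\ge\ln m>1$ and $\Delta(\boldsymbol d_*,\boldsymbol p)\le L$. If $\varepsilon\ge L$, we can take $\boldsymbol\alpha=\boldsymbol 0$. Otherwise let $x=L/\varepsilon>1$ and $s=L+\ln(2x)$.

We claim that for all $\boldsymbol d,\boldsymbol d'\in P_m$,

$$\Delta(\boldsymbol d',\boldsymbol p)\le\Delta(\boldsymbol d,\boldsymbol p)+s\,\delta(\boldsymbol d,\boldsymbol d')+\varepsilon/2.\tag{3.4}$$

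Put $v_i=\max\{d_i'/p_i,\ e^{L-s}\}$. The numbers $\ln v_i$ lie in the interval $[L-s,L]$, so

$$\Delta(\boldsymbol d',\boldsymbol p)\le\sum_id'_i\ln v_i\le\sum_id_i\ln v_i+s\,\delta(\boldsymbol d,\boldsymbol d').$$

By Jensen's inequality,

$$\sum_id_i\ln v_i-\Delta(\boldsymbol d,\boldsymbol p)\le\ln\sum_ip_iv_i\le\ln(1+e^{L-s})\le\frac{\varepsilon}{2L}\le\frac\varepsilon2,$$

and (3.4) follows.

The left-hand side of (2.1) is continuous, convex in $\boldsymbol d$ and affine in $\boldsymbol\alpha$. The minimax theorem therefore gives

$$\max_{\|\boldsymbol\alpha\|_1\le s/\gamma}(-\ln Z(\boldsymbol\alpha))=\min_{\boldsymbol d\in P_m}\left(\Delta(\boldsymbol d,\boldsymbol p)+\frac s\gamma\operatorname{edge}(\boldsymbol d)\right).$$

Apply (2.2), and then (3.4) with $\boldsymbol d'$ a point of $C$ nearest to $\boldsymbol d$. This shows that the right-hand side is at least $\Delta(\boldsymbol d_*,\boldsymbol p)-\varepsilon/2$.

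Let $\boldsymbol\alpha^0$ attain the maximum, and let $\boldsymbol\alpha$ be given by Lemma 2. Then $Z(\boldsymbol\alpha)\le e^{\varepsilon/2}Z(\boldsymbol\alpha^0)$. Together with (3.3), this proves (3.1) and (3.2). Finally, $s\le L+x\le2Lx$, so $4s/\varepsilon\le(3x)^2$ and

$$\|\boldsymbol\alpha\|_0\le100\,\gamma^{-2}\ln m\,\ln(3x)=k.\qquad\square$$

It remains to prove the lemma, which we do by analysing the procedure in Figure 1. Its first step is Maurey's sampling argument [Pis81]. The loop uses a $q$-norm potential, as in [GLS01, MPVW17], but applies it to a clipped residual. For $\boldsymbol r\in\mathbf R^m$, define

$$[\boldsymbol r]_i=\begin{cases}r_i&\text{if }i\in H,\\ \max\{r_i,0\}&\text{if }i\notin H.\end{cases}$$

Thus, outside the hard core, a margin that is too large is not counted as an error.

---

**Input** $\boldsymbol\alpha^0$, $s$ and $\varepsilon$ as in Lemma 2. Let $q=2\ln m$ and $Q=2e\ln m$.

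**Initialize** $\boldsymbol\alpha$ by sampling from $\boldsymbol\alpha^0$, so that $\|U(\boldsymbol\alpha^0-\boldsymbol\alpha)\|_\infty\le s$.

**Repeat:**

- Let $\boldsymbol r=U(\boldsymbol\alpha^0-\boldsymbol\alpha)$, $\boldsymbol c=[\boldsymbol r]$ and $\Psi=\|\boldsymbol c\|_q$. Stop if $\Psi\le\varepsilon/2$.
- Let $g_i=\operatorname{sign}(c_i)\,(|c_i|/\Psi)^{q-1}$ for $i=1,\dots,m$.
- For a small $\tau>0$, call the weak learner with the distribution
$$\boldsymbol d=\boldsymbol d^\circ+\tau\Big(\boldsymbol g-\big(\textstyle\sum_ig_i\big)\boldsymbol d^\circ\Big).$$
- If hypothesis $j$ is returned, add $\operatorname{sign}(\boldsymbol d\cdot\boldsymbol u_j)\,\gamma\Psi/(2Q)$ to $\alpha_j$.

**Output** $\boldsymbol\alpha$.

*Figure 1: Pruning a master hypothesis.*

---

**Proof of Lemma 2** Consider first the initialization. Let $B=s/\gamma$, and let $\boldsymbol e_j$ be the $j$th unit vector. Take a random vector that equals $B\operatorname{sign}(\alpha^0_j)\boldsymbol e_j$ with probability $|\alpha_j^0|/B$, and is zero with the remaining probability. Let $\boldsymbol\alpha$ be the average of $k_1=\lfloor2\gamma^{-2}\ln(2m)\rfloor+1$ independent copies.

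Each $(U\boldsymbol\alpha)_i$ is an average of independent variables in $[-B,B]$ with mean $(U\boldsymbol\alpha^0)_i$. By Hoeffding's inequality,

$$\Pr\big(\|U(\boldsymbol\alpha^0-\boldsymbol\alpha)\|_\infty>s\big)\le2m\,e^{-k_1\gamma^2/2}<1.$$

So the initialization can be done with $\|\boldsymbol\alpha\|_1\le B$ and $\|\boldsymbol\alpha\|_0\le1+4\gamma^{-2}\ln m$.

Consider now one pass through the loop. The components of $\boldsymbol d$ sum to 1. On $H$ they are positive for small $\tau$. Outside $H$ they equal $\tau g_i$, which is nonnegative because of the clipping. Hence $\boldsymbol d$ is a distribution.

Every $\boldsymbol d'\in C$ is supported on $H$, where $\boldsymbol c$ and $\boldsymbol r$ agree. Since $\boldsymbol r$ is a linear combination of the $\boldsymbol u_j$, we have $\boldsymbol d'\cdot\boldsymbol c=\boldsymbol d'\cdot\boldsymbol r=0$. This holds in particular for $\boldsymbol d^\circ$. Taking $\boldsymbol d'\in C$ nearest to $\boldsymbol d$, we get

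$$\tau\Psi=\tau\,\boldsymbol g\cdot\boldsymbol c=(\boldsymbol d-\boldsymbol d')\cdot\boldsymbol c\le2\,\delta(\boldsymbol d,C)\,\|\boldsymbol c\|_\infty\le2\,\delta(\boldsymbol d,C)\,\Psi.$$

By (2.2), then, $\operatorname{edge}(\boldsymbol d)\ge\gamma\tau/2$. Let $\boldsymbol u=\operatorname{sign}(\boldsymbol d\cdot\boldsymbol u_j)\boldsymbol u_j$, where $j$ is the hypothesis returned. Since $\boldsymbol d\cdot\boldsymbol u=\tau\,\boldsymbol g\cdot\boldsymbol u$, we have

$$\boldsymbol g\cdot\boldsymbol u\ge\gamma/2.\tag{3.5}$$

With $a=\gamma\Psi/(2Q)$, the new residual is $\boldsymbol r-a\boldsymbol u$. We have $r_i=c_i$ on $H$ and $r_i\le c_i$ elsewhere, so $|[\boldsymbol r-a\boldsymbol u]_i|\le|c_i-au_i|$ for every $i$. The new potential $\Psi'$ is therefore at most $\|\boldsymbol c-a\boldsymbol u\|_q$.

Since $q>2$, the function $\|\cdot\|_q^2$ is continuously differentiable, with gradient $2\Psi\boldsymbol g$ at $\boldsymbol c$. At any $\boldsymbol x\ne\boldsymbol 0$, its second derivative in the direction $\boldsymbol u$ is at most

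$$2(q-1)\|\boldsymbol x\|_q^{2-q}\sum_i|x_i|^{q-2}u_i^2\le2(q-1)\|\boldsymbol u\|_q^2\le2q\,m^{2/q}=2Q,$$

where we used Hölder's inequality. Taylor's formula and (3.5) now give

$$\Psi'^2\le\Psi^2-a\gamma\Psi+Qa^2=\Big(1-\frac{\gamma^2}{4Q}\Big)\Psi^2,$$

and hence $\Psi'\le(1-\gamma^2/(8Q))\Psi$.

Initially $\Psi\le m^{1/q}s=\sqrt e\,s$. The loop therefore makes at most $1+8Q\gamma^{-2}\ln(2\sqrt e\,s/\varepsilon)$ updates. Both $\gamma^{-2}\ln m$ and $\ln(4s/\varepsilon)$ exceed 1, so altogether

$$\|\boldsymbol\alpha\|_0\le(2+4+16e)\,\gamma^{-2}\ln m\,\ln(4s/\varepsilon),$$

and $6+16e<50$. The step sizes $a$ sum to at most

$$\frac{\gamma}{2Q}\cdot\frac{8Q}{\gamma^2}\cdot\sqrt e\,s=4\sqrt e\,B,$$

so $\|\boldsymbol\alpha\|_1\le8B$. At termination, $r_i\le c_i\le\Psi\le\varepsilon/2$ for all $i$. □

## 4 Geometric interpretation

For a set $J$ of hypotheses, let $\boldsymbol d_J$ be the projection of $\boldsymbol p$ onto the constraints in $J$ alone. In the terminology of [KW99], this is the totally corrective update for $J$. Since $\boldsymbol d_*$ satisfies these constraints, the Pythagorean identity for linear families [Csi75] gives

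$$\Delta(\boldsymbol d_*,\boldsymbol p)=\Delta(\boldsymbol d_*,\boldsymbol d_J)+\Delta(\boldsymbol d_J,\boldsymbol p).$$

By duality for the class $J$, the last term is the supremum of $-\ln Z(\boldsymbol\alpha)$ over the vectors supported on $J$. Hence

$$G_k=\min_{|J|\le k}\Delta(\boldsymbol d_*,\boldsymbol d_J).\tag{4.1}$$

Theorem 1 thus says that the projection onto an intersection of arbitrarily many hyperplanes is determined by $k$ of them, up to an error exponentially small in $k$. This is a statement of the same kind as the dimension-free Helly and Carathéodory theorems of [ABMT20]. Those need no condition like (2.2), and their errors decrease polynomially in $k$.

The geometry also explains the clipping. To approximate all margins from both sides at a geometric rate, one would use a ball inside the convex hull of the vectors $\pm\boldsymbol u_j$, relative to their span. Condition (2.2) gives no lower bound on the radius of such a ball. For example, $\boldsymbol u_1=(0,1,1)$ and $\boldsymbol u_2=(0,1,1-\theta)$ have rate 1 for every $\theta\in(0,1)$, while the hull contains $(0,0,t)$ only if $|t|\le\theta/2$.

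## 5 A matching lower bound

We now show that Theorem 1 has the right dependence on $k$, $m$, $\gamma$ and $L$ simultaneously.

**Theorem 3** *There are absolute constants $c_1,c_2>0$ with the following property. Let $m\ge2^{26}$, $0<\gamma\le1$, $L\ge2\ln m$ and $0\le k\le m^{1/26}$. Then there are a set of at most $m$ examples, a class of $\{-1,1\}$-valued hypotheses with $C\neq\emptyset$ and rate $\gamma$, and a distribution $\boldsymbol p$ with all $p_i\ge e^{-L}$, such that*

$$G_k\ge c_1L\exp\left(-\frac{c_2\gamma^2k}{\ln m}\right).$$

The proof is a counting argument. If $N$ hypotheses span a space of dimension $n$, then the spans of $k\le n/2$ of them miss some point by a relative distance of about $N^{-2k/n}$. We therefore need a class of rate $\gamma$ for which $n/\ln N$ has order $\gamma^{-2}\ln m$.

We build this class from two ingredients, both proved in Appendix A. The first supplies the factor $\ln m$. It is a combinatorial form of the alternating sums that Figiel, Lindenstrauss and Milman [FLM77] used to obtain polytopes with few vertices and few facets.

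**Lemma 4** *Let $M$ be a power of two and $T\ge1$ an integer. There are a set $\Omega$ of size $TM^2$, a family $\mathcal A$ of at most $T4^M$ subsets of size $M$, and a family $\mathcal D$ of at most $2^{MT}$ subsets of size $MT$, such that:*

1. *$|A\cap D|=1$ for all $A\in\mathcal A$ and $D\in\mathcal D$;*
2. *all elements of $\Omega$ belong to equally many members of $\mathcal A$;*
3. *for all nonnegative numbers $x_\omega$ and $y_\omega$,*
$$\sum_{\omega\in\Omega}x_\omega y_\omega\le\Big(\max_{A\in\mathcal A}\sum_{\omega\in A}x_\omega\Big)\Big(\max_{D\in\mathcal D}\sum_{\omega\in D}y_\omega\Big).$$

To gain the factor $\gamma^{-2}$, we replace each element of $\Omega$ by a block of $R\approx\gamma^{-2}$ coordinates. An example will pick a signed unit vector in each of its blocks, and a hypothesis a signed Hadamard vector. Allowing all such choices would multiply both $\ln m$ and $\ln N$ by about $\ln R$, and the bound would no longer be tight. The second ingredient shows that a constant number of bits per block is enough. It is in the spirit of known results on random polytopes, such as [GH02].

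**Lemma 5** *Let $\ell\ge1$ and $1\le R\le2^\ell$. There is a set $S_\ell\subseteq\{\pm\boldsymbol e_1,\dots,\pm\boldsymbol e_R\}^\ell$ of size at most $2^{10\ell}$ such that for all $\boldsymbol y_1,\dots,\boldsymbol y_\ell\in\mathbf R^R$,*

$$\max_{\boldsymbol\sigma\in S_\ell}\sum_{t=1}^\ell\boldsymbol\sigma_t\cdot\boldsymbol y_t\ge\frac1{4\sqrt R}\sum_{t=1}^\ell\|\boldsymbol y_t\|_2.\tag{5.1}$$

*The set is closed under changing the sign of any one $\boldsymbol\sigma_t$, and under shifting the $R$ coordinates cyclically in all the $\boldsymbol\sigma_t$ at once.*

For $R=1$, closure under sign changes gives $S_\ell=\{-1,1\}^\ell$, and (5.1) then holds without the factor $1/4$.

**Proof of Theorem 3** Let $M$ be the largest power of two with $2^{13M}\le m$, and let $T=2^M$. Then $M\ge2$, $M>(\ln m)/19$ and $T>m^{1/26}\ge k$.

If $\gamma>1/16$, let $R=1$. Otherwise let $R$ be the largest power of two with $R\le T$ and $16\sqrt R\le1/\gamma$. In both cases either $R=T$ or $R>1/(512\gamma^2)$. Therefore

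$$\frac k{MR}\le\frac12+10^4\,\frac{\gamma^2k}{\ln m}.\tag{5.2}$$

*The examples and hypotheses.* Take $\Omega$, $\mathcal A$ and $\mathcal D$ from Lemma 4, and fix an ordering of $\Omega$. Let $n=TM^2R$, so that $k\le n/2$. We view a vector $\boldsymbol x\in\mathbf R^n$ as consisting of blocks $\boldsymbol x_\omega\in\mathbf R^R$, one for each $\omega\in\Omega$. Since $R$ is a power of two, there is an $R\times R$ matrix $W$ with entries $\pm1$ and $WW^\top=RI$.

There is one example $i$ for each pair $(A,\boldsymbol\sigma)\in\mathcal A\times S_M$. Its vector $\boldsymbol a_i\in\mathbf R^n$ has $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_M$ in the blocks of $A$, in order, and zeros elsewhere.

There is one hypothesis $j$ for each pair $(D,\boldsymbol\sigma)\in\mathcal D\times S_{MT}$. Its vector $\boldsymbol b_j\in\mathbf R^n$ has $W\boldsymbol\sigma_1,\dots,W\boldsymbol\sigma_{MT}$ in the blocks of $D$, and zeros elsewhere.

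We set $u_{j,i}=\boldsymbol a_i\cdot\boldsymbol b_j$. The two vectors share exactly one nonzero block, so $u_{j,i}\in\{-1,1\}$. The number of examples is $m'\le2^{13M}\le m$, and the number of hypotheses is $N\le2^{11MT}$.

*The rate.* Since $\|W^\top\boldsymbol y_\omega\|_2=\sqrt R\,\|\boldsymbol y_\omega\|_2$, inequality (5.1) gives, for all $\boldsymbol x,\boldsymbol y\in\mathbf R^n$,

$$\max_i\boldsymbol a_i\cdot\boldsymbol x\ge\frac1{4\sqrt R}\max_{A\in\mathcal A}\sum_{\omega\in A}\|\boldsymbol x_\omega\|_2,\qquad\max_j\boldsymbol b_j\cdot\boldsymbol y\ge\frac14\max_{D\in\mathcal D}\sum_{\omega\in D}\|\boldsymbol y_\omega\|_2.$$

For $R=1$, both factors $1/4$ can be omitted. We also have $\boldsymbol x\cdot\boldsymbol y\le\sum_\omega\|\boldsymbol x_\omega\|_2\|\boldsymbol y_\omega\|_2$. Part 3 of Lemma 4 and the choice of $R$ now yield

$$\gamma\,\boldsymbol x\cdot\boldsymbol y\le\big(\max_i\boldsymbol a_i\cdot\boldsymbol x\big)\big(\max_j\boldsymbol b_j\cdot\boldsymbol y\big).\tag{5.3}$$

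Given a distribution $\boldsymbol d$, let $\boldsymbol y=\sum_id_i\boldsymbol a_i$ and $t=\operatorname{edge}(\boldsymbol d)/\gamma$. Since $\boldsymbol b_j\cdot\boldsymbol y=\boldsymbol d\cdot\boldsymbol u_j$, inequality (5.3) shows that $\boldsymbol x\cdot\boldsymbol y\le t\max_i\boldsymbol a_i\cdot\boldsymbol x$ for all $\boldsymbol x$. By the separation theorem, $\boldsymbol y$ lies in $t$ times the convex hull of the $\boldsymbol a_i$.

This hull is symmetric about the origin, so $\boldsymbol y=-t\sum_id'_i\boldsymbol a_i$ for some distribution $\boldsymbol d'$. The distribution $(\boldsymbol d+t\boldsymbol d')/(1+t)$ then belongs to $C$ and is within variation distance $t$ of $\boldsymbol d$. This proves (2.2). The case $t=0$ also shows that

$$\sum_id_i\boldsymbol a_i=\boldsymbol 0\qquad\text{for all }\boldsymbol d\in C.\tag{5.4}$$

*A point far from all sparse combinations.* Let $\eta=N^{-2k/n}/150$. We claim that some $\boldsymbol z\in[-1,1]^n$ satisfies

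$$\Big\|\boldsymbol z-\sum_j\alpha_j\boldsymbol b_j\Big\|_1>\eta n\qquad\text{whenever }\|\boldsymbol\alpha\|_0\le k.\tag{5.5}$$

Let $K=\{\boldsymbol x\mid\|\boldsymbol x\|_1\le n\}$. This set contains the cube $[-1,1]^n$ and has volume $(2n)^n/n!\le(2e)^n$. Fix a subspace $V$ of dimension at most $n/2$. If a point of the cube lies in $\boldsymbol v+\eta K$ with $\boldsymbol v\in V$, then $\boldsymbol v\in2K$. By the standard volume bound for nets, $V\cap2K$ can be covered by at most $(1+4/\eta)^{n/2}\le(5/\eta)^{n/2}$ translates of $\eta K$.

The part of the cube inside $V+\eta K$ is thus covered by the same number of translates of $2\eta K$. As a fraction of the cube, its volume is at most

$$(5/\eta)^{n/2}(2e\eta)^n=(20e^2\eta)^{n/2}<N^{-k}.$$

All the combinations in (5.5) lie in a union of at most $N^k$ such subspaces, so the claim follows.

*The starting distribution.* Let $\lambda=L/(4M)$. Since $L\ge2\ln m\ge26M\ln2$, we have $\lambda\ge1$. Write $\mathrm E$ for the average over the $m'$ examples, and define

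$$p_i=\frac{e^{\lambda\boldsymbol a_i\cdot\boldsymbol z}}{m'Y},\qquad Y=\mathrm E\,e^{\lambda\boldsymbol a_i\cdot\boldsymbol z}.$$

Since $|\boldsymbol a_i\cdot\boldsymbol z|\le M$, we have $p_i\ge e^{-L/2}/m\ge e^{-L}$.

Let $\boldsymbol\mu$ be the uniform distribution, which belongs to $C$ by symmetry. By (5.4), every $\boldsymbol d\in C$ has $\Delta(\boldsymbol d,\boldsymbol p)=\Delta(\boldsymbol d,\boldsymbol\mu)+\ln Y$. Hence $\Delta(\boldsymbol d_*,\boldsymbol p)=\ln Y$.

*The gap.* Let $\|\boldsymbol\alpha\|_0\le k$ and $\boldsymbol w=\lambda\boldsymbol z-\sum_j\alpha_j\boldsymbol b_j$. Then $Z(\boldsymbol\alpha)=\mathrm E\,e^{\boldsymbol a_i\cdot\boldsymbol w}/Y$, and (5.5) gives $\|\boldsymbol w\|_1>\lambda\eta n$.

For a uniformly random example, the $M$ nonzero components of $\boldsymbol a_i$ are independent uniform signs, given their positions. By part 2 of Lemma 4 and closure under cyclic shifts, each of the $n$ coordinates is one of these positions with probability $M/n$. Using Jensen's inequality twice, we obtain

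$$\begin{aligned}\Delta(\boldsymbol d_*,\boldsymbol p)+\ln Z(\boldsymbol\alpha)&=\ln\mathrm E\prod_{l:\,a_{i,l}\ne0}\cosh w_l\\&\ge\frac Mn\sum_{l=1}^n\ln\cosh w_l\\&\ge M\ln\cosh(\lambda\eta).\end{aligned}$$

The function $\ln\cosh$ is convex and vanishes at 0. As $\lambda\ge1$ and $\eta\le1$, we get $\ln\cosh(\lambda\eta)\ge\lambda\ln\cosh\eta\ge\lambda\eta^2/4$. Thus $G_k\ge L\eta^2/16$.

Finally, $N\le2^{11MT}$ and $n=TM^2R$ give $\eta\ge e^{-16k/(MR)}/150$. The theorem now follows from (5.2). □

## 6 Conclusions

We have found the worst-case rate at which the duality between entropy projection and boosting is attained as the master hypothesis is allowed to grow. Each constant factor of accuracy costs on the order of $\gamma^{-2}\ln m$ hypotheses, whether or not the dual optimum exists. We have not tried to optimize the constants or the exponent $1/26$ in Theorem 3.

The procedure of Figure 1 starts from a nearly optimal dense solution and uses a distribution in $C$ that is positive on the hard core. We leave open how many calls to the weak learner are needed when nothing is known about $C$ in advance.

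## A The two constructions

### A.1 The set systems

**Proof of Lemma 4** Suppose that $(\Omega,\mathcal A,\mathcal D)$ has properties 1–3. Define its *$T$-fold sum* on $T$ disjoint copies of $\Omega$ as follows. A member of the new $\mathcal A$ is a member of $\mathcal A$ in any one copy. A member of the new $\mathcal D$ is a union of members of $\mathcal D$, one from each copy. The *dual sum* is defined in the same way with the roles of the two families exchanged.

Both operations preserve properties 1 and 2 directly. For property 3, let $X_t$ and $Y_t$ be the two maxima within copy $t$. The left-hand side of the inequality is at most $\sum_tX_tY_t$. The new right-hand side is $(\max_tX_t)\sum_tY_t$ for the sum, and $(\sum_tX_t)\max_tY_t$ for the dual sum. So property 3 is preserved as well.

Start with a one-point set, which is also the only member of each family. Let a *round* consist of a 2-fold sum followed by a dual 2-fold sum. A round multiplies $|\Omega|$ by 4 and doubles the size of the members of both families. It changes $|\mathcal A|$ to $4|\mathcal A|^2$ and $|\mathcal D|$ to $2|\mathcal D|^2$.

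After $\log_2M$ rounds we have $|\Omega|=M^2$, all members have size $M$, and $4|\mathcal A|=4^M$ and $2|\mathcal D|=2^M$. A final $T$-fold sum completes the construction. □

### A.2 The sets of unit vectors

**Proof of Lemma 5** Write $\|\boldsymbol y\|=\sum_t\|\boldsymbol y_t\|_2$ and $\boldsymbol\sigma\cdot\boldsymbol y=\sum_t\boldsymbol\sigma_t\cdot\boldsymbol y_t$. Then $|\boldsymbol\sigma\cdot\boldsymbol y|\le\|\boldsymbol y\|$. Fix $\boldsymbol y$ with $\|\boldsymbol y\|=1$, and draw $\boldsymbol\sigma$ uniformly from $\{\pm\boldsymbol e_1,\dots,\pm\boldsymbol e_R\}^\ell$. We bound the probability of the event

$$\mathcal E=\{\,\boldsymbol\sigma\cdot\boldsymbol y\ge1/(2\sqrt R)\,\}$$

from below by a change of measure.

If $\boldsymbol y_t=\boldsymbol 0$, let $f_t=1$. Otherwise let $\zeta_t=\sqrt R\,\boldsymbol\sigma_t\cdot\boldsymbol y_t/\|\boldsymbol y_t\|_2$. This variable is symmetric and has $\mathrm E\zeta_t^2=1$, so $\theta_t=\mathrm E|\zeta_t|\le1$. Define

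$$f_t=1-\theta_t+2\max\{\zeta_t,0\}\ge0.$$

Then $\mathrm Ef_t=1$, $\mathrm E(f_t\zeta_t)=1$ and $\mathrm Ef_t^2=3-\theta_t^2\le3$.

Let $\nu$ be the probability measure with density $\prod_tf_t$. Under $\nu$, the variable $\boldsymbol\sigma\cdot\boldsymbol y$ has mean $1/\sqrt R$ and never exceeds 1. Hence $\nu(\mathcal E)\ge1/(2\sqrt R)$. The Cauchy–Schwarz inequality gives $\nu(\mathcal E)^2\le3^\ell\Pr(\mathcal E)$, and so

$$\Pr(\mathcal E)\ge\frac1{4R\,3^\ell}.$$

The unit sphere of $\|\cdot\|$ has a $1/(4\sqrt R)$-net of size at most $(1+8\sqrt R)^{R\ell}\le(9\sqrt R)^{R\ell}$. Draw $2^{8\ell}$ independent copies of $\boldsymbol\sigma$. The probability that, for some point of the net, none of the copies falls in the corresponding event is at most

$$\exp\left(R\ell\ln(9\sqrt R)-\frac{2^{8\ell}}{4R\,3^\ell}\right).$$

This is less than 1. Indeed, $R\le2^\ell$ gives $\ln(9\sqrt R)\le3\ell$, and therefore

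$$4R^2\,3^\ell\,\ell\ln(9\sqrt R)\le12\,\ell^2\,12^\ell\le3\cdot48^\ell<2^{8\ell}.$$

Fix an outcome that succeeds for every point of the net. Approximating an arbitrary unit vector by a point of the net loses at most $1/(4\sqrt R)$, which gives (5.1). Closing the set under sign changes and cyclic shifts preserves (5.1) and multiplies its size by at most $2^\ell R\le2^{2\ell}$. □

## B Other divergences

Lemma 2 does not refer to the relative entropy, so the upper bound carries over to other objectives. Let $\Phi$ be any continuous convex function on $P_m$, for instance a Bregman divergence $\Delta_F(\cdot,\boldsymbol p)$ whose generator $F$ is continuous on the simplex. The role of $-\ln Z$ is taken by the dual function

$$\Lambda(\boldsymbol\alpha)=\min_{\boldsymbol d\in P_m}\big(\Phi(\boldsymbol d)+\boldsymbol d\cdot U\boldsymbol\alpha\big).$$

Since $\Phi$ is bounded and uniformly continuous, for each $\varepsilon>0$ there is an $s\ge\varepsilon$ such that

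$$\Phi(\boldsymbol d')\le\Phi(\boldsymbol d)+s\,\delta(\boldsymbol d,\boldsymbol d')+\varepsilon/2\qquad\text{for all }\boldsymbol d,\boldsymbol d'\in P_m.\tag{B.1}$$

**Theorem 6** *Assume that the hypotheses have rate $\gamma$ and that (B.1) holds with $s\ge\varepsilon>0$. Then there is a vector $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_0\le50\gamma^{-2}\ln m\,\ln(4s/\varepsilon)$ such that*

$$\Lambda(\boldsymbol\alpha)\le\min_{\boldsymbol d\in C}\Phi(\boldsymbol d)\le\Lambda(\boldsymbol\alpha)+\varepsilon.$$

**Proof** The first inequality holds for every $\boldsymbol\alpha$, because $\boldsymbol d\cdot U\boldsymbol\alpha=0$ on $C$. The minimax theorem, (2.2) and (B.1) give

$$\max_{\|\boldsymbol\alpha\|_1\le s/\gamma}\Lambda(\boldsymbol\alpha)=\min_{\boldsymbol d\in P_m}\Big(\Phi(\boldsymbol d)+\frac s\gamma\operatorname{edge}(\boldsymbol d)\Big)\ge\min_{\boldsymbol d\in C}\Phi(\boldsymbol d)-\frac\varepsilon2.$$

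Apply Lemma 2 to a maximizer $\boldsymbol\alpha^0$. The resulting $\boldsymbol\alpha$ has $\boldsymbol d\cdot U\boldsymbol\alpha\ge\boldsymbol d\cdot U\boldsymbol\alpha^0-\varepsilon/2$ for all $\boldsymbol d\in P_m$. Hence $\Lambda(\boldsymbol\alpha)\ge\Lambda(\boldsymbol\alpha^0)-\varepsilon/2$. □

For the squared Euclidean distance $\frac12\|\boldsymbol d-\boldsymbol p\|_2^2$ and $\varepsilon\le2$, we can take $s=2$. For any Hölder continuous $\Phi$ we can take $s$ polynomial in $1/\varepsilon$, so the number of hypotheses again grows only as $\ln(1/\varepsilon)$.

## References

[ABMT20] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete and Computational Geometry*, 64, 2020.

[BLNW20] P. Bürgisser, Y. Li, H. Nieuwboer, and M. Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110, 2020.

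[CP23] C. W. Combettes and S. Pokutta. Revisiting the approximate Carathéodory problem via the Frank–Wolfe algorithm. *Mathematical Programming*, 197, 2023.

[Csi75] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

[CSS02] M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48, 2002.

[DDL97] S. Della Pietra, V. Della Pietra, and J. Lafferty. Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19, 1997.

[DPS07] M. Dudík, S. J. Phillips, and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, 8, 2007.

[Fan73] M. Fannes. A continuity property of the entropy density for spin lattice systems. *Communications in Mathematical Physics*, 31, 1973.

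[FLM77] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139, 1977.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[GH02] A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete and Computational Geometry*, 28, 2002.

[GLS01] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[KW99] J. Kivinen and M. K. Warmuth. Boosting as entropy projection. In *Proc. 12th Annual Conference on Computational Learning Theory*, 1999.

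[KY15] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44, 2015.

[MPVW17] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *Proc. 34th International Conference on Machine Learning*, 2017.

[MRS13] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14, 2013.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique, 1981.

[SS99] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37, 1999.

[SSZ10] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2010.

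[SV19] D. Straszak and N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. In *Proc. 32nd Conference on Learning Theory*, 2019.

[Tel12] M. Telgarsky. A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research*, 13, 2012.

[Zha03] T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Transactions on Information Theory*, 49, 2003.
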